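# Convergence of Dirichlet Measures by Addition of Mass to the Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two limit theorems of Sethuraman and Tiwari for Dirichlet measures. One concerns parameters converging in total variation to a non-zero measure. The other concerns parameters whose mass tends to zero and whose normalizations converge in total variation. Both follow, with explicit bounds, from one inequality for the effect of adding mass to the parameter.

AMS Classification Numbers: 60B10, 60G57, 62G05.

KEY WORDS: Dirichlet measures, weak convergence, non-parametric Bayesian analysis.

## 1. Introduction

A Dirichlet prior $D_\alpha$ with small total mass $\alpha(X)$ has little effect on the posterior mean, yet it is far from vague. Sethuraman and Tiwari [10] made this precise with two limit theorems on a separable metric space $X$. If $\alpha_r$ tends in total variation to a non-zero measure $\alpha_0$, then $D_{\alpha_r}\to D_{\alpha_0}$ weakly. If $\alpha_r(X)\to0$ and the normalized parameters tend in total variation to $\mu$, then the limit is the law of a unit mass at a point drawn from $\mu$. We deduce both theorems from one observation: adding mass to the parameter moves the Dirichlet measure by at most the share of the total that was added.

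The proofs in [10] use the stick-breaking series and a coupling of its terms. Ghosal and van der Vaart ([5], Theorem 4.16) allow weakly convergent parameters, and argue by tightness and identification of the limit. Dello Schiavo [2] obtains limits in the total mass from tightness and characteristic functionals. The proof below needs no series, truncation, compactness or representation theorem. It uses two identities for finite Dirichlet vectors. These are only the preliminary steps in Sethuraman's proof [9] of the stick-breaking representation, so it also asks less than a termwise passage to the limit in that series.

Both identities are classical, and we claim only their use here. Ray and van der Vaart [8] use the first to show that the prior's part of a posterior is negligible, which is an instance of the idea of our Lemma 3.1. Hjort [6] uses a form of the second to prove discreteness. Nguyen [7] computes transport distances between Dirichlet measures whose parameters have equal mass.

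## 2. The Dirichlet measure

Let $(X,\mathcal A)$ be a measurable space. Let $\mathcal P$ be its set of probability measures, with the $\sigma$-field generated by the maps $P\mapsto P(A)$, and let $\mathcal M$ be its set of non-zero finite measures. Write $\bar\alpha=\alpha/\alpha(X)$ and $\|\alpha-\beta\|=\sup_A|\alpha(A)-\beta(A)|$.

We use Ferguson's definition [4]. For $\alpha\in\mathcal M$, a random $P$ has law $D_\alpha$ if, for each measurable partition $(A_1,\dots,A_k)$, the vector $(P(A_i))_i$ is distributed as $(G_i/\sum_jG_j)_i$. Here the $G_i$ are independent gamma variables of unit scale and shapes $\alpha(A_i)$, with $G_i=0$ if the shape is zero. This law is unique, exists on every measurable space, and is the measure studied in [10] (see [4], [9]). In particular, the non-random measure $\delta_y$ has law $D_{\delta_y}$.

The first identity says that if $P\sim D_\alpha$, $Q\sim D_\eta$ and $V\sim\mathrm{Beta}(\eta(X),\alpha(X))$ are independent, then

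$$(1-V)P+VQ\sim D_{\alpha+\eta}.\tag{2.1}$$

To see this, take $V=H/(G+H)$, where $G,H$ are gamma with shapes $\alpha(X),\eta(X)$ and $G,H,P,Q$ are independent. A sum of independent gamma variables is independent of their proportions. Hence, on any partition, the $GP(A_i)$ and $HQ(A_i)$ are independent gamma variables with shapes $\alpha(A_i)$ and $\eta(A_i)$. Add them in pairs and divide by $G+H$.

The second identity is

$$D_\alpha=\int D_{\alpha+\delta_y}\,\bar\alpha(dy).\tag{2.2}$$

The integrand is measurable in $y$, since (2.1) exhibits it as the law of $(1-V)\delta_y+VQ$ with $(V,Q)$ not depending on $y$. Take a partition and discard its $\alpha$-null cells, which receive no mass on either side. Let $f(t)$ be the density of $(P(A_i))_i$ on the simplex under $D_\alpha$. For $y\in A_i$ the density under $D_{\alpha+\delta_y}$ is $t_if(t)/\bar\alpha(A_i)$. The mixture therefore has density $\sum_it_if(t)=f(t)$.

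To compare laws on $\mathcal P$, let $\mathcal L$ be the class of measurable $F:\mathcal P\to[0,1]$ with $|F(P)-F(Q)|\le\|P-Q\|$. Write $D(F)=\int F\,dD$ and put

$$d(D,D')=\sup_{F\in\mathcal L}|D(F)-D'(F)|.$$

When $X$ is separable metric with its Borel sets, *convergence in $d$ implies weak convergence*. Indeed, the weak topology on $\mathcal P$ is then separable, generates the $\sigma$-field above, and is metrized by the Prohorov distance $\rho(P,Q)\le\|P-Q\|$. Weak convergence of laws on $\mathcal P$ is tested by bounded $\rho$-Lipschitz functions (Dudley [3], Theorem 11.3.3). After shifting and scaling, each such function belongs to $\mathcal L$.

## 3. Convergence of Dirichlet measures

Theorems 3.2 and 3.3 are numbered as in [10].

**LEMMA 3.1.** *For $\alpha\in\mathcal M$ and any finite measure $\eta$,*

$$d(D_\alpha,D_{\alpha+\eta})\le\frac{\eta(X)}{\alpha(X)+\eta(X)}.\tag{3.1}$$

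PROOF. We may assume $\eta\ne0$. The measure in (2.1) differs from $P$ by $V\|Q-P\|\le V$, and $EV$ is the right side of (3.1). $\square$

**THEOREM 3.2.** *For $\alpha,\beta\in\mathcal M$,*

$$d(D_\alpha,D_\beta)\le\frac{2\|\alpha-\beta\|}{\beta(X)}.\tag{3.2}$$

*Hence, if $\|\alpha_r-\alpha_0\|\to0$ with $\alpha_r,\alpha_0\in\mathcal M$, then $D_{\alpha_r}\to D_{\alpha_0}$ in $d$, and weakly when $X$ is separable metric.*

PROOF. The measure $\gamma=\alpha+(\beta-\alpha)^+=\beta+(\alpha-\beta)^+$ arises from either parameter by adding mass at most $\|\alpha-\beta\|$, and $\gamma(X)\ge\beta(X)$. By (3.1), both $D_\alpha$ and $D_\beta$ are within $\|\alpha-\beta\|/\beta(X)$ of $D_\gamma$. $\square$

For $\mu\in\mathcal P$, let $\Delta_\mu$ be the law of $\delta_Y$ when $Y\sim\mu$.

**THEOREM 3.3.** *For $\alpha\in\mathcal M$ and $\mu\in\mathcal P$,*

$$d(D_\alpha,\Delta_\mu)\le\frac{\alpha(X)}{1+\alpha(X)}+\|\bar\alpha-\mu\|.\tag{3.3}$$

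*Hence, if $\alpha_r(X)\to0$ and $\|\bar\alpha_r-\mu\|\to0$, then $D_{\alpha_r}\to\Delta_\mu$ in $d$, and weakly when $X$ is separable metric.*

PROOF. Let $F\in\mathcal L$. Adding $\alpha$ to $\delta_y$ in (3.1) gives $|D_{\alpha+\delta_y}(F)-F(\delta_y)|\le\alpha(X)/(1+\alpha(X))$. Integrate and use (2.2):

$$\Big|D_\alpha(F)-\int F(\delta_y)\,\bar\alpha(dy)\Big|\le\frac{\alpha(X)}{1+\alpha(X)}.\tag{3.4}$$

Since $0\le F\le1$, replacing $\bar\alpha$ by $\mu$ changes the integral by at most $\|\bar\alpha-\mu\|$. $\square$

This completes the proof of both theorems. The bound (3.4) is the first-term estimate of [10], reached here without the series. It also explains their conclusion about small $\alpha(X)$. Under such a prior the first observation supplies nearly all the mass of the posterior parameter, so it nearly determines $P$.

We add two complements, neither of which is needed above. The first recovers the stronger conclusion noted at the end of the proofs in [10]: convergence in total variation, in probability, on one probability space.

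**THEOREM 3.4.** *Let $\{\alpha_r\}$ satisfy the convergence hypothesis of Theorem 3.2 or of Theorem 3.3. On one probability space there exist $P_r\sim D_{\alpha_r}$, a measure $P_0$ with the limiting law, and random variables $Z_r$ such that $\|P_r-P_0\|\le Z_r$ and $EZ_r\to0$.*

PROOF. Let $\lambda$ be the uniform law on $[0,1]$.

In the first case put $\beta_r=\alpha_r\wedge\alpha_0$. Omitting finitely many $r$, we may assume $\beta_r\neq0$. Let $R\sim D_{\alpha_0\times\lambda}$ on $X\times[0,1]$, and let $B_r=\{(x,u):u<(d\beta_r/d\alpha_0)(x)\}$. Let $P_0$ and $S_r$ be the $X$-marginals of $R$ and of $R(\cdot\mid B_r)$. By the gamma definition, $P_0\sim D_{\alpha_0}$ and $S_r\sim D_{\beta_r}$. Also $\|P_0-S_r\|\le R(B_r^c)$. Apply (2.1) to $S_r$ with $\eta=\alpha_r-\beta_r$, taking $V_r=0$ if $\eta=0$. This gives $P_r\sim D_{\alpha_r}$ with $\|P_r-S_r\|\le V_r$. For $Z_r=R(B_r^c)+V_r$,

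$$EZ_r=\frac{(\alpha_0-\beta_r)(X)}{\alpha_0(X)}+\frac{(\alpha_r-\beta_r)(X)}{\alpha_r(X)}\to0.$$

In the second case we use the usual maximal coupling. Put $\beta_r=\bar\alpha_r\wedge\mu$, let $(Y,U)\sim\mu\times\lambda$, and let $C_r$ be the event $U\ge(d\beta_r/d\mu)(Y)$. Its probability is $1-\beta_r(X)=\|\bar\alpha_r-\mu\|$. Set $Y_r=Y$ off $C_r$. On $C_r$, if this event is not null, draw $Y_r$ independently from the normalization of $\bar\alpha_r-\beta_r$. Then $Y_r\sim\bar\alpha_r$. With further independent $V_r\sim\mathrm{Beta}(\alpha_r(X),1)$ and $Q_r\sim D_{\alpha_r}$, put

$$P_r=(1-V_r)\delta_{Y_r}+V_rQ_r,\qquad P_0=\delta_Y,\qquad Z_r=V_r+1_{C_r}.$$

By (2.1) and (2.2), $P_r\sim D_{\alpha_r}$. Finally $\|P_r-P_0\|\le Z_r$, and $EZ_r$ is the right side of (3.3) with $\alpha=\alpha_r$. $\square$

The second complement derives the known versions for weakly convergent parameters, again without tightness.

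**THEOREM 3.5.** *Let $X$ be separable metric and $\alpha_r\in\mathcal M$.*

(i) *If $\alpha_r\to\alpha_0\in\mathcal M$ weakly, then $D_{\alpha_r}\to D_{\alpha_0}$ weakly.*

(ii) *If $\alpha_r(X)\to0$ and $\bar\alpha_r\to\mu$ weakly, then $D_{\alpha_r}\to\Delta_\mu$ weakly.*

PROOF. Let $F:\mathcal P\to[0,1]$ be 1-Lipschitz for $\rho$. Since $y\mapsto F(\delta_y)$ is continuous, (ii) follows from (3.4).

For (i), fix $\epsilon>0$ and cover $X$ by countably many balls of diameter less than $\epsilon$ with $\alpha_0$-null boundaries. Make them disjoint and merge all but finitely many. This gives a partition $A_0,\dots,A_k$ into $\alpha_0$-continuity sets, with $\bar\alpha_0(A_0)<\epsilon$ and the other cells of diameter less than $\epsilon$. Let $T$ send each non-empty cell to one of its points. Then $\rho(P,PT^{-1})\le\epsilon+P(A_0)$, and $P\sim D_\alpha$ implies $PT^{-1}\sim D_{\alpha T^{-1}}$. Hence, for every $\alpha\in\mathcal M$,

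$$|D_\alpha(F)-D_{\alpha T^{-1}}(F)|\le\epsilon+\bar\alpha(A_0).$$

Since $\alpha_r(A_i)\to\alpha_0(A_i)$ for each $i$, we have $\|\alpha_rT^{-1}-\alpha_0T^{-1}\|\to0$. Theorem 3.2 now gives $\limsup_r|D_{\alpha_r}(F)-D_{\alpha_0}(F)|\le4\epsilon$. $\square$

## 4. Convergence of Bayes estimates

The same bounds apply to estimates of $\int g\,dP^{\otimes k}$, where $g:X^k\to\mathbb R$ is measurable. Let $m_\alpha=\int P^{\otimes k}D_\alpha(dP)$ be the law of a sample of size $k$. The prior mean of the functional is $\int g\,dm_\alpha$. Given observations $x_1,\dots,x_n$ with $n\ge1$, the posterior is $D_{\alpha+\eta}$ with $\eta=\sum_i\delta_{x_i}$ (Ferguson [4]). The posterior mean is therefore $\int g\,dm_{\alpha+\eta}$.

**THEOREM 4.1.** *Suppose that $\alpha_r(X)\to0$ and $\|\bar\alpha_r-\mu\|\to0$.*

(i) *If $g$ is uniformly integrable with respect to $\{m_{\alpha_r}\}$, then $\int g\,dm_{\alpha_r}\to\int g(y,\dots,y)\,\mu(dy)$.*

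(ii) *If $g$ is uniformly integrable with respect to $\{m_{\alpha_r+\eta}\}$, then $\int g\,dm_{\alpha_r+\eta}\to\int g\,dm_\eta$.*

PROOF. Since $\|P^{\otimes k}-Q^{\otimes k}\|\le k\|P-Q\|$, the map $P\mapsto P^{\otimes k}(B)/k$ is in $\mathcal L$ for every measurable $B$. By (3.3), $m_{\alpha_r}$ tends in total variation to the law of $(Y,\dots,Y)$ with $Y\sim\mu$. By (3.1), $m_{\alpha_r+\eta}$ tends in total variation to $m_\eta$. This proves both limits for bounded $g$, and uniform integrability extends them to $g$ by truncation. $\square$

By the urn scheme of Blackwell and MacQueen [1], $m_\alpha$ is a mixture of laws of vectors formed from independent $\bar\alpha$-variables, with repetitions. The hypothesis of (i) thus follows from that of Theorem 4.1 in [10], and continuity of $g$ is not required.

In (ii) some coordinates may also equal data points, and here we assume more than is stated in [10]. Some extra condition is needed if the limit is to hold for every sample. On the real line take $\mu$ uniform on $[0,1]$, $\alpha_r(X)=1/r$, $\bar\alpha_r=(1-1/r)\mu+\delta_r/r$ and $\eta=\delta_0$. Put

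$$g(x,y)=\psi(x,y)+\psi(y,x),\qquad\psi(x,y)=|y|^3e^{-x^2y^6}.$$

Then $g$ is continuous, symmetric and bounded on the diagonal. For $r\ge2$, $\psi\le1$ on the support of $\bar\alpha_r^{\otimes2}$ outside $[0,1]\times\{r\}$, and its integral over that set is less than $1/r$. So the hypotheses of [10] hold. However, $m_{\alpha_r+\eta}\{(0,r)\}\ge1/(6r^2)$ and $g(0,r)\ge r^3$, so the posterior means tend to infinity.
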